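\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,stmaryrd}

\title[Replacing the translation in the formula of Debbah and Ryan]{On the functions which can replace the translation in the formula of Debbah and Ryan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\bxp}{\boxplus}
\newcommand{\bxt}{\boxtimes}
\newcommand{\bxs}{\boxbslash}
\newcommand{\D}{\mathcal{D}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{Th}{Theorem}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmq}[Th]{Remark}

\subjclass[2020]{46L54, 60B20, 30C55}
\keywords{free deconvolution, Marchenko-Pastur law, subordination, operator monotone functions}

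\begin{document}

\begin{abstract}
In the formula of Debbah and Ryan, a law is deconvolved by the Marchenko-Pastur law with ratio $\la\in(0,1]$, translated, and convolved again. The first step is unstable, but the composition of the three is not. We ask which functions $f$ can replace the translation, the last convolution having a ratio $\ka\in(0,1]$. If $f$ is nonnegative, continuous and operator monotone and $\ka\ge\la$, we show that the resulting functional is Lipschitz for the Kolmogorov distance on the whole domain of the deconvolution, with an absolute constant. When the deconvolved laws are carried by a given compact interval of $(0,+\infty)$, we find all the positive functions $f$ for which the functional is H\"older of every order less than $1$. Both results come from a two-sided estimate, valid for all pairs of laws on $[0,+\infty)$: up to absolute constants, the Kolmogorov distance between their Marchenko-Pastur convolutions is the supremum, over the subordination domain of either law, of the modulus of the Poisson integral of the difference of their distribution functions.
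\end{abstract}

\maketitle

\section*{Introduction}

The free multiplicative convolution $\bxt$ describes the spectrum of large sample covariance matrices. Let $\Sigma_n$ be nonnegative $n$ by $n$ matrices whose spectral laws\footnote{A \emph{law} is a probability measure, on $[0,+\infty)$ unless otherwise stated. The \emph{spectral law} of an $n$ by $n$ hermitian matrix puts mass $1/n$ at each eigenvalue.} converge to $\tau$, and let $G_n$ be $n$ by $p$ matrices with independent $N(0,1/p)$ entries, where $n/p\to\la\in(0,1]$. Then the spectral law of $\Sigma_n^{1/2}G_nG_n^*\Sigma_n^{1/2}$ converges to $\tau\bxt\mu_\la$, where $\mu_\la$ is the Marchenko-Pastur law with mean $1$ and variance $\la$. The law $\mu=\tau\bxt\mu_\la$ determines $\tau$, which is called the \emph{deconvolution} of $\mu$ by $\mu_\la$ and is written $\mu\bxs\mu_\la$. Debbah and Ryan \cite{dr07} found that adding $G_n$ to an independent rectangular matrix acts on the limit law of its squared singular values by
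\begin{equation}\label{DR}
\mu\longmapsto[(\mu\bxs\mu_\la)\bxp\delta_1]\bxt\mu_\la .
\end{equation}
Benaych-Georges \cite{bg08,bg10} identified \eqref{DR} with a rectangular free convolution, removed the hypothesis of compact support, and deduced that this functional extends continuously to all laws.

The regularity of \eqref{DR} cannot be read from the formula. For the Kolmogorov distance\footnote{$d(\mu,\mu')=\sup_x|\mu([0,x])-\mu'([0,x])|$.} $d$, the deconvolution is not even continuous: $\delta_t\bxt\mu_\la$ tends to $\mu_\la$ as $t\to1$, while $d(\delta_t,\delta_1)=1$ for $t\neq1$. So the last step of \eqref{DR} has to repair the first one. The step in between, $\bxp\delta_1$, is the push-forward by $t\mapsto t+1$, and this leads to the question of the present paper: \emph{for which functions $f$ in place of $t\mapsto t+1$ does the functional remain stable?} In terms of matrices, one sees the spectrum of a sample with unknown covariance $\Sigma$, and one wants to predict, with about the same accuracy, the spectrum of a sample with covariance $f(\Sigma)$.

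We shall see that $\sqrt t$, $\log(1+t)$ and all the other nonnegative operator monotone functions can be used. The functions $t^2$ and $1/t$ can be used only if the predicted sample is smaller than the observed one, by an amount that we compute exactly. On a compact interval of $(0,+\infty)$, we give a necessary and sufficient condition on $f$. The main step is Theorem~\ref{two-sided}, which computes $d(\tau\bxt\mu_\la,\tau'\bxt\mu_\la)$, up to absolute constants, as a norm of $\tau-\tau'$.

Let us compare this with earlier work. The bound $d(\tau\bxt\mu_\la,\tau'\bxt\mu_\la)\le d(\tau,\tau')$ is due to Bercovici and Voiculescu \cite{bv93}. It has no converse, by the example above. Recovering $\tau$ through its Stieltjes transform goes back at least to El Karoui \cite{ek08} and Mestre \cite{m08}, and Arizmendi, Tarrago and Vargas \cite{atv20} do it for general free deconvolutions, far enough from the real axis. The closest work is that of Deitmar \cite{d25}. For compactly supported $\tau$, he shows that the Marchenko-Pastur equation can be inverted exactly on the domain $\Omega_{\la,\tau}$ defined below. He estimates the Stieltjes transform of $\tau$ at the rate $n^{\eps-1}$ on the part of this domain which corresponds to a fixed distance from the sample spectrum, and deduces the same rate for integrals of holomorphic functions. In the opposite direction, Chen and Li \cite[Section 4.2]{cl26} use subordination to compare the distribution functions of two semicircular convolutions, near the semicircle law. Our estimate goes in both directions and holds up to the boundary of $\Omega_{\la,\tau}$, with no assumption on supports, moments or edges. We have found neither this estimate nor the question above in the literature.

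The results are stated in Section~\ref{sec-results} and proved in Sections~\ref{sec-two} and~\ref{sec-f}. A last section discusses what remains open.

\section{The results}\label{sec-results}

Throughout, $\la,\ka\in(0,1]$. Let $\D_\la$ be the set of laws $\tau\bxt\mu_\la$, that is, the domain of $\bxs\mu_\la$. For an interval $J$, let $\D_\la(J)$ be the subset where $\tau(J)=1$. Writing $f_*$ for the push-forward by a nonnegative function $f$, we set
$$\Phi_f(\mu)=[f_*(\mu\bxs\mu_\la)]\bxt\mu_\ka .$$
The functional \eqref{DR} is the case $f(t)=t+1$, $\ka=\la$. The words Lipschitz and H\"older always refer to the distance $d$.

\begin{Th}\label{monotone}
There is an absolute constant $C$ such that, if $\la\le\ka$ and $f:[0,+\infty)\to[0,+\infty)$ is continuous and operator monotone, then
$$d(\Phi_f(\mu),\Phi_f(\mu'))\le C\,d(\mu,\mu')\qquad\text{for all }\mu,\mu'\in\D_\la .$$
\end{Th}

Let $D(w,r)$ be the open disc with center $w$ and radius $r$, and $\C^+$ the open upper half-plane.

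\begin{Th}\label{classification}
Let $J=[t_-,t_+]$ with $0<t_-<t_+<+\infty$, let $S=\bigcup_{t\in J}D(t,\sqrt\la\,t)$, and let $f:J\to(0,+\infty)$ be a Borel function. The following are equivalent.
\begin{itemize}
\item[(i)] $\Phi_f$ is H\"older of every order $\gamma\in(0,1)$ on $\D_\la(J)$.
\item[(ii)] $f$ extends holomorphically to $S$, and for every $w\in S\setminus\R$ and every law $\tau$ carried by at most two points of $J$,
\begin{equation}\label{star}
\la\int\frac{t^2\ud\tau(t)}{|w-t|^2}>1\quad\Longrightarrow\quad\ka\int\frac{f(t)^2\ud\tau(t)}{|f(w)-f(t)|^2}\ge1,
\end{equation}
where the last integral may be infinite.
\end{itemize}
If {\rm(ii)} holds and $f$ is holomorphic in a neighborhood of $\overline S$, then $\Phi_f$ is Lipschitz on $\D_\la(J)$.
\end{Th}

\begin{cor}\label{examples}
Let $J$ be as above.
\begin{itemize}
\item[(a)] If $\la\le\ka$, $\la<1$ and $f$ is a nonzero Bernstein function\footnote{That is, $f(t)=\alpha+\beta t+\int_{(0,+\infty)}(1-e^{-tx})\ud m(x)$ with $\alpha,\beta\ge0$ and $m$ a positive measure.}, then $\Phi_f$ is Lipschitz on $\D_\la(J)$.
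\item[(b)] Let $f(t)=t^\alpha$ with $|\alpha|\ge1$. Then $\Phi_f$ is Lipschitz on $\D_\la(J)$ if and only if
\begin{equation}\label{threshold}
(1+\operatorname{sgn}(\alpha)\sqrt\la)^{\alpha}\le1+\sqrt\ka,
\end{equation}
with the convention $0^\alpha=+\infty$ for $\alpha<0$. If \eqref{threshold} fails, so does {\rm(i)}.
\item[(c)] Let $\ka=\la$ and let $f$ be a polynomial, positive on $(0,+\infty)$. Then {\rm(i)} holds for every $J$ if and only if $f$ has degree at most $1$.
\end{itemize}
\end{cor}

\begin{rmq}
By (c), when $\ka=\la$, polynomials give nothing beyond \eqref{DR}, dilations and constants. As an example of (b), take $\la=n/p$ and $\ka=n/q$. In dimension $n$, the limit spectrum of $q$ observations with covariance $\Sigma^{-1}$ is a Lipschitz function of that of $p$ observations with covariance $\Sigma$ (with spectrum in $J$) exactly when $\sqrt q\le\sqrt p-\sqrt n$.
\end{rmq}

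We now state the estimate behind these results. For a law $\tau$, define
$$I_{\la,\tau}(w)=\la\int\frac{t^2\ud\tau(t)}{|w-t|^2},\qquad\Omega_{\la,\tau}=\{w\in\C^+:I_{\la,\tau}(w)<1\}.$$
For a finite signed measure $\sigma$ on $[0,+\infty)$ and $w\in\C^+$, define, with the principal argument,
$$N_\sigma(w)=-\int\arg(t-w)\ud\sigma(t),\qquad\|\sigma\|_{\la,\tau}=\sup_{w\in\Omega_{\la,\tau}}|N_\sigma(w)| .$$
The function $N_\sigma/\pi$ is the Poisson integral of the distribution function of $\sigma$. In particular, for any two laws,
\begin{equation}\label{poisson}
\sup_{\C^+}|N_{\mu-\mu'}|=\pi\,d(\mu,\mu').
\end{equation}
Up to constants, convolving by $\mu_\la$ amounts to restricting this supremum to $\Omega_{\la,\tau}$.

\begin{Th}\label{two-sided}
There is an absolute constant $C$ such that, for all $\la\in(0,1]$ and all laws $\tau,\tau'$ on $[0,+\infty)$,
$$C^{-1}\|\tau-\tau'\|_{\la,\tau}\le d(\tau\bxt\mu_\la,\tau'\bxt\mu_\la)\le C\,\|\tau-\tau'\|_{\la,\tau}.$$
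\end{Th}

\section{A proof of the two-sided estimate}\label{sec-two}

In this section, $C$ and the constants implied by $O(\cdot)$ are absolute. We use Koebe's one-quarter, growth and distortion theorems \cite[Section 1.3]{p92}.

\subsection{Transforms and subordination}

Let $s_\sigma(w)=\int(t-w)^{-1}\ud\sigma(t)$, so that $N_\sigma$ is the imaginary part of a primitive of $s_\sigma$. Given a law $\tau$, put
$$\rho=(1-\la)\delta_0+\la\tau,\qquad\xi=(1-\la)\delta_0+\la(\tau\bxt\mu_\la),\qquad\Omega=\Omega_{\la,\tau},$$
$$H(w)=-w^2s_\rho(w)=\int\Big(w+t+\frac{t^2}{w-t}\Big)\ud\rho(t),\qquad\Delta(w)=1-I_{\la,\tau}(w).$$
Then $\im H(w)=\Delta(w)\im w$. The Marchenko-Pastur equation \cite{s95,sb95}, which holds for every law $\tau$, says that for $z\in\C^+$, $s_\xi(z)$ is the only $u\in\C^+$ such that
$$z=-\frac1u+\la\int\frac{t\ud\tau(t)}{1+tu},$$
that is, $z=H(-1/u)$. Thus $\omega=-1/s_\xi$ is a conformal map of $\C^+$ onto $\Omega$ with inverse $H$, and $s_\xi$ is univalent. Moreover,
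\begin{equation}\label{potential}
N_\xi(z)=N_\rho(\omega(z))+\im(z\,s_\xi(z)).
\end{equation}
Indeed, $s_\rho(\omega)\omega'=-z\omega'/\omega^2=-zs_\xi'$, so both sides are imaginary parts of primitives of $s_\xi$, and both tend to $\pi/2$ for $z=iy$, $y\to+\infty$. This is a form of the known formula for the Shannon transform of $\xi$ (see \cite{tv04}).

For any law $\rho$, let $E_\rho(r)=\int\frac r{r+t}\ud\rho(t)$. The angle $-\arg(t-w)$ lies between $\im w/|t-w|$ and $\pi\min(1,|w|/t)$, and $|w|+t\le3|w||w-t|/\im w$. Hence, on $\C^+$,
\begin{equation}\label{elementary}
\frac{\im w}{|w|}E_\rho(|w|)\le N_\rho(w)\le2\pi E_\rho(|w|),\qquad|w\,s_\rho(w)|\le\frac{3|w|}{\im w}E_\rho(|w|).
\end{equation}
Since $E_\rho$ is nondecreasing and $E_\rho(5r)\le5E_\rho(r)$, it follows that
\begin{equation}\label{doubling}
0\le N_\rho(v)\le10\pi\frac{|w|}{\im w}N_\rho(w)\qquad\text{for }v,w\in\C^+,\ |v|\le5|w| .
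\end{equation}

\subsection{Three preliminary estimates}

For $w=a+ib\in\Omega$, we have
$$H'(w)=1-\int\frac{t^2\ud\rho(t)}{(w-t)^2}=\Delta+P,\qquad P=2ib\int\frac{t^2(\bar w-t)}{|w-t|^4}\ud\rho(t),$$
where $\Delta=\Delta(w)>0$. Consequently,
\begin{equation}\label{P}
\re P=2b^2\int\frac{t^2\ud\rho(t)}{|w-t|^4}\ge0,\qquad\max(\Delta,|P|)\le|H'(w)| .
\end{equation}
This positivity is familiar from the study of densities by Silverstein and Choi \cite{sc95} and by Biane \cite{b97}. We draw from it three estimates which are uniform in $\rho$. The first one controls $\omega$ all the way down to the real axis.

\begin{lem}\label{vertical}
If $z=x+iy$ and $z_0=x+iy_0$ with $0<y\le y_0$, then
$$|\omega(z)-\omega(z_0)|\le4y_0|\omega'(z_0)|\le4\im\omega(z_0).$$
\end{lem}

\begin{proof}
Let $w=a+ib=\omega(z)$, so that $y=b\Delta$. The quantity
$$ibH''(w)-P=4b^2\int\frac{t^2\ud\rho(t)}{(w-t)^3(\bar w-t)}$$
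has modulus at most $2\re P$, so $b|H''(w)|\le\frac32(|P|+\re P)$. Also,
$$|H'(w)|^2=\Delta^2+|P|^2+2\Delta\re P\ge2\Delta(|P|+\re P).$$
Therefore $y|\omega''(z)/\omega'(z)|=b\Delta|H''(w)|/|H'(w)|^2\le3/4$ for every $z\in\C^+$. One integration gives $|\omega'(z)|\le(y_0/y)^{3/4}|\omega'(z_0)|$, and a second one gives the first inequality. The other follows from $y|\omega'(z)|=b\Delta/|H'(w)|\le b$, applied at $z_0$.
\end{proof}

The second estimate is a Taylor bound for the imaginary part of a primitive. Its interest is that the endpoint $w$ may lie outside $\Omega$, as close to the support of $\rho$ as one wishes.

\begin{lem}\label{taylor}
Let $w_0\in\Omega$ and $w\in\C^+$ satisfy $r:=|w-w_0|\le\min(4\im w_0,|w_0|/4)$. Then
$$\Big|\im\int_{w_0}^w\frac{H(v)-H(w_0)}{v^2}\ud v\Big|\le C\,\frac{r^2|H'(w_0)|}{|w_0|^2}.$$
\end{lem}

\begin{proof}
Take $b$ and $P$ at $w_0$, and integrate along the segment. Expanding $1/(v-t)$ twice at $w_0$ and once at $\bar w_0$, we get
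$$\frac{H(v)-H(w_0)}{v^2}=\frac{H'(w_0)(v-w_0)}{v^2}+\frac{P\,(v-w_0)^2}{2ib\,v^2}-\int\frac{g_t(v)}{v-t}\,t^2\ud\rho(t),$$
where
$$g_t(v)=\frac{(v-w_0)^2(v-\bar w_0)}{v^2(w_0-t)^2(\bar w_0-t)}.$$
The integrals of the first two terms satisfy the required bound, by \eqref{P}. For the third term, by \eqref{P} again, it is enough to show that for each $t\ge0$,
\begin{equation}\label{each-t}
\Big|\im\int_{w_0}^w\frac{g_t(v)}{v-t}\ud v\Big|\le\frac{C\,r^2b^2}{|w_0|^2|w_0-t|^4}.
\end{equation}
If $|w_0-t|\ge2r$, this follows from $|v-t|\ge|w_0-t|/2$, $|v-\bar w_0|\le6b$ and $r\le4b$.

Otherwise $b\le|w_0-t|<2r\le8b$, and the right side of \eqref{each-t} is of order $|w_0|^{-2}$. On $D(w_0,3r)$ we have $|v|\ge|w_0|/4$ and $|g_t|\le C|w_0|^{-2}$. So $|g_t'|\le Cr^{-1}|w_0|^{-2}$ on $D(w_0,2r)$, which contains $t$ and the segment. Replacing $g_t(v)$ by $g_t(t)$ therefore changes the integral by $O(|w_0|^{-2})$. Finally, $g_t(t)=-1/t^2$ is real and $|\im\int_{w_0}^w(v-t)^{-1}\ud v|\le\pi$, which proves \eqref{each-t}.
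\end{proof}

The third estimate will take care of the neighborhood of the origin.

\begin{lem}\label{origin}
For $w\in\Omega$, $E_\rho(|w|)\le44\,(|w|/\im w)^2\,|H'(w)|$.
\end{lem}

\begin{proof}
After a dilation, $w=a+ib$ has modulus $1$. Put $h=|H'(w)|/b^2$ and $m_k=\int t^k|w-t|^{-4}\ud\rho(t)$. Since $P=2b^2m_2+2ib(am_2-m_3)$, \eqref{P} gives $m_2\le h/2$, $m_3\le h$ and $\Delta\le h$. Now
$$\Delta=\int\frac{1-2at}{|w-t|^2}\ud\rho(t)=\int\frac{(1-2at)^2}{|w-t|^4}\ud\rho(t)+m_2-2am_3,$$
so the last integral is at most $3h$. From $1\le2(1-2at)^2+8t^2$ we get $m_0\le10h$. As $|w-t|^4\le(1+t)^4\le4(1+t)(1+t^3)$, we conclude that $E_\rho(1)\le4(m_0+m_3)\le44h$.
\end{proof}

\subsection{Proof of Theorem~\ref{two-sided}}

We give the index $1$ to the objects attached to $\tau$ and the index $2$ to those attached to $\tau'$, and we write $s_j=s_{\xi_j}$. By \eqref{poisson}, we have to compare
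\begin{align*}
\eps_1&=\sup_{\C^+}|N_{\xi_1-\xi_2}|=\pi\la\,d(\tau\bxt\mu_\la,\tau'\bxt\mu_\la),\\
\eps_2&=\sup_{\Omega_1}|N_{\rho_1-\rho_2}|=\la\|\tau-\tau'\|_{\la,\tau}.
\end{align*}
Fix any $\eps>\min(\eps_1,\eps_2)$. It is enough to prove that
$$R(z):=N_{\xi_1-\xi_2}(z)-N_{\rho_1-\rho_2}(\omega_1(z))$$
is $O(\eps)$ on $\C^+$. Since $|R|\le2\pi$, we may suppose that $128\eps<1$. For $z=x+iy\in\C^+$, write $w=\omega_1(z)$, $u=s_1(z)=-1/w$ and $A=A(z)=y^2|s_1'(z)|$. By \eqref{potential},
\begin{equation}\label{R}
R(z)=N_{\rho_2}(w)+\im(zu)-N_{\xi_2}(z).
\end{equation}
Where $A$ is large compared with $\eps$, a perturbation argument applies. The other points will be reached from above.

\smallskip\noindent\emph{Step 1: the points where $A\ge128\eps$.} We claim that $w\in\Omega_2$, that $\tilde z=H_2(w)$ satisfies
\begin{equation}\label{step1a}
|\tilde z-z|\le10\,\eps y/A\le y/4,\qquad C^{-1}\le|s_2'/s_1'(z)|\le C\quad\text{on }\overline{D(z,y/4)},
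\end{equation}
and that
\begin{equation}\label{step1b}
|s_2(z)-u|\le C\eps/y,\qquad|R(z)|\le C\eps .
\end{equation}
Recall that if $g$ is holomorphic on a disc of radius $r$ and $|\im g|\le\eps$, then $|g'|\le2\eps/r$ and $|g''|\le4\eps/r^2$ at the center.

Suppose first that $\eps_1<\eps$. Then $|s_1-s_2|\le3\eps/y$ on $\overline{D(z,y/4)}$, and $|s_1'(z)-s_2'(z)|\le4\eps/y^2\le|s_1'(z)|/2$. On the circle with center $z$ and radius $10\eps y/A$, the growth theorem gives $|s_1-u|\ge6\eps/y$. By Rouch\'e's theorem, $s_2$ takes the value $u$ at a point inside this circle. So $w\in\Omega_2$, and this point is $\tilde z$.

Suppose now that $\eps_2<\eps$, and put $K_j(v)=H_j(-1/v)$. The function $K_2-K_1$ has a primitive with imaginary part $N_{\rho_1-\rho_2}(-1/v)$. This is bounded by $\eps$ on $s_1(\C^+)$, which contains $D(u,A/(4y))$ by the one-quarter theorem. Since $K_1(u)=z$ and $|K_1'(u)|=y^2/A$, we obtain
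$$|K_2(u)-z|\le8\eps y/A,\qquad|K_2'(u)-K_1'(u)|\le64\eps y^2/A^2\le|K_1'(u)|/2 .$$
So $\tilde z=K_2(u)$ lies in $\C^+$. Hence $w\in\Omega_2$, $s_2(\tilde z)=u$ and $s_2'(\tilde z)=1/K_2'(u)$.

In both cases, $|s_2'|$ is within a factor $2$ of $|s_1'(z)|$ at one point of $\overline{D(z,y/4)}$, and the distortion theorem gives \eqref{step1a}. It follows that $|s_2-u|\le C\eps/y$ on the segment $[z,\tilde z]$. By \eqref{R}, and by \eqref{potential} applied to $\xi_2$ at $\tilde z$,
$$R(z)=\im\int_z^{\tilde z}(s_2(v)-u)\ud v,$$
which proves \eqref{step1b}.

\smallskip
From now on, $A(z)<128\eps$. Since $A(x+iy')\to1$ as $y'\to+\infty$, there is $z_0=x+iy_0$ with $y_0>y$ and $A(z_0)=128\eps$. Step 1 applies at $z_0$, and we denote by $w_0,u_0,\tilde z_0$ the corresponding points. Put
$$B_j=y_0|s_j'(z_0)/s_j(z_0)|=y_0|\omega_j'(z_0)/\omega_j(z_0)|,\qquad j=1,2 .$$
By \eqref{step1b}, $|s_2(z_0)-u_0|\le CA(z_0)/y_0=CB_1|u_0|$. Together with \eqref{step1a}, this provides an absolute constant $c\in(0,1/16]$ such that $B_1\le c$ implies $B_2\le1/16$.

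\smallskip\noindent\emph{Step 2: the case $B_1\le c$.} By Lemma~\ref{vertical}, on the segment $[z,z_0]$ we have $|\omega_j-\omega_j(z_0)|\le4B_j|\omega_j(z_0)|\le|\omega_j(z_0)|/4$, and hence $|s_j-s_j(z_0)|\le6y_0|s_j'(z_0)|$. With Step 1, this gives
\begin{equation}\label{close}
|s_j-u_0|\le C\eps/y_0\quad\text{on }[z,z_0],\qquad j=1,2 .
\end{equation}
Since $s_{\rho_2}(v)=-H_2(v)/v^2$ and $\int_{w_0}^wv^{-2}\ud v=u-u_0$, formula \eqref{R} shows that $R(z)-R(z_0)$ is the imaginary part of
$$-\int_{w_0}^w\frac{H_2(v)-H_2(w_0)}{v^2}\ud v+(z-\tilde z_0)(u-u_0)-\int_{z_0}^z(s_2(v)-u_0)\ud v .$$
The last two terms are $O(\eps)$ by \eqref{close}. For the first one, we have $w_0\in\Omega_2$, $|H_2'(w_0)|=|w_0^2s_2'(\tilde z_0)|^{-1}$ and, by Lemma~\ref{vertical},
$$|w-w_0|\le4y_0|w_0^2s_1'(z_0)|\le\min(4\im w_0,|w_0|/4).$$
So Lemma~\ref{taylor} bounds its imaginary part by $Cy_0^2|s_1'(z_0)|^2/|s_2'(\tilde z_0)|\le CA(z_0)$. As $R(z_0)=O(\eps)$, we get $R(z)=O(\eps)$.

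\smallskip\noindent\emph{Step 3: the case $B_1>c$.} With $b=\im w_0$ and $\Delta=\Delta_1(w_0)$, we have $y_0=b\Delta$ and
$$B_1=\frac b{|w_0|}\cdot\frac\Delta{|H_1'(w_0)|},\qquad128\eps=A(z_0)=B_1\frac{y_0}{|w_0|}.$$
Both factors of $B_1$ are at most $1$, so both exceed $c$. It follows that $|H_1'(w_0)|\le\Delta/c\le128\eps/c^3$ and that $\eps|w_0|\le y_0$. Lemma~\ref{origin} gives $E_{\rho_1}(|w_0|)=O(\eps)$. By \eqref{elementary}, both $N_{\rho_1}(w_0)$ and $|z_0u_0|=|w_0s_{\rho_1}(w_0)|$ are $O(\eps)$. In particular $|z_0|\le C\eps|w_0|\le Cy_0$, and $N_{\xi_1}(z_0)=O(\eps)$ by \eqref{potential}.

One of the numbers $N_{\xi_1-\xi_2}(z_0)$ and $N_{\rho_1-\rho_2}(w_0)$ has modulus less than $\eps$, and their difference is $R(z_0)=O(\eps)$. So $N_{\xi_j}(z_0)$ and $N_{\rho_j}(w_0)$ are $O(\eps)$ for $j=1,2$. Now $|z|\le|z_0|\le C\im z_0$ and, by Lemma~\ref{vertical}, $|w|\le5|w_0|\le C\im w_0$. By \eqref{doubling}, the four numbers $N_{\xi_j}(z)$, $N_{\rho_j}(w)$ are $O(\eps)$, and so is $R(z)$. \qed

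\subsection{A remark on this estimate}

\begin{rmq}
Although $\tau\mapsto\tau\bxt\mu_\la$ is not affine, Theorem~\ref{two-sided} shows that it treats distances almost as if it were. If several laws $\tau'$ satisfy $d(\tau\bxt\mu_\la,\tau'\bxt\mu_\la)\le\eps$, then any mixture of them satisfies the same bound with $C^2\eps$. Likewise, for $\theta\in[0,1]$, replacing $\tau'$ by $(1-\theta)\tau+\theta\tau'$ multiplies this distance by a factor between $\theta/C^2$ and $C^2\theta$.
\end{rmq}

\section{Proofs of the results on the functionals $\Phi_f$}\label{sec-f}

Theorem~\ref{two-sided} makes the problem linear: we have to compare $\|f_*\sigma\|_{\ka,f_*\tau}$ with $\|\sigma\|_{\la,\tau}$, where $\sigma=\tau-\tau'$.

\subsection{Proof of Theorem~\ref{monotone}}

By L\"owner's integral representation \cite[Chapter V]{bh97}, $f$ is a pointwise limit on $[0,+\infty)$ of functions of the form
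\begin{equation}\label{rational}
f(t)=\alpha+\beta t+\sum_{i=1}^{k-1}\frac{m_it}{t+q_i},
\end{equation}
with $\alpha\ge0$, $\beta,m_i>0$ and distinct $q_i>0$. The operation $\bxt\mu_\ka$ is weakly continuous \cite{bv93} and $d$ is weakly lower semicontinuous, so we may suppose that $f$ has the form \eqref{rational}. For $\re w\ge0$ and $t>0$, we then have
\begin{equation}\label{contraction}
\Big|\frac{f(w)-f(t)}{w-t}\Big|\le\frac{f(t)}t,
\end{equation}
because the quotient on the left is $\beta+\sum_im_iq_i(w+q_i)^{-1}(t+q_i)^{-1}$.

The quadrant $Q=\{w\in\C^+:\re w\le0\}$ lies in $\Omega_{\la,\tau}$, since $t<|w-t|$ there. The harmonic function $N_\sigma$ is bounded and tends to $0$ on the negative axis. By the maximum principle in $Q$,
\begin{equation}\label{quadrant}
|N_\sigma(w)|\le\frac2\pi(\pi-\arg w)\,\|\sigma\|_{\la,\tau}.
\end{equation}
This inequality is trivial on the rest of $\Omega_{\la,\tau}$.

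Let $\zeta\in\Omega_{\ka,f_*\tau}$, and factor $f(t)-\zeta=\beta\prod_{j=1}^k(t-w_j)/\prod_i(t+q_i)$. As $\im f\le0$ on the closed lower half-plane, the $w_j$ lie in $\C^+$. They even lie in $\Omega_{\la,\tau}$: either $w_j\in Q$, or \eqref{contraction} gives $I_{\la,\tau}(w_j)\le I_{\ka,f_*\tau}(\zeta)<1$. For $t\ge0$,
$$\arg(f(t)-\zeta)=\sum_j\arg(t-w_j),$$
since the two sides are continuous, agree modulo $2\pi$ and vanish at $+\infty$. Taking $t=0$ gives $\sum_j(\pi-\arg w_j)\le\pi$. Integrating against $\sigma$ gives $N_{f_*\sigma}(\zeta)=\sum_jN_\sigma(w_j)$. So \eqref{quadrant} implies $\|f_*\sigma\|_{\ka,f_*\tau}\le2\|\sigma\|_{\la,\tau}$, and Theorem~\ref{two-sided} ends the proof. \qed

\subsection{Proof of Theorem~\ref{classification}: sufficiency}

From now on, $L$ denotes constants which may depend on all the fixed data. For $r>0$, let $S_r=\bigcup_{t\in J}D(t,rt)$. These sets are open and convex, $\overline{S_r}\subset S_{r'}$ for $r<r'$, and $S=S_{\sqrt\la}$. Assume (ii). We may suppose that $f$ is not constant.

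Note first that \eqref{star} holds for every law $\tau$ on $J$. Indeed, the mean of an integrable function with values in $\R^2$ lies in the convex hull of its values, so a counterexample can be taken with finite support. Among the laws on this support with the same first integral, the second integral is minimal at an extreme point, and an extreme point has at most two atoms.

\begin{lem}\label{factor}
Assume {\rm(ii)}, and suppose that $f$ is holomorphic on $S_{r'}$, where $r'\ge\sqrt\la$. For $0<r<r'$, there is $L$ such that for all laws $\tau,\tau'$ on $J$, with $\sigma=\tau-\tau'$,
$$\|f_*\sigma\|_{\ka,f_*\tau}\le L\Big(\|\sigma\|_{\la,\tau}+\sup_{\partial S_r}|s_\sigma|\Big).$$
\end{lem}

\begin{proof}
For $\zeta\in\C$, choose $r''\in(r,r')$ such that $f\ne\zeta$ on $\partial S_{r''}$. Near $\overline{S_{r''}}$, write $f(v)-\zeta=e^{g(v)}\prod_{j=1}^k(v-w_j)$, where the $w_j$ are the zeros in $S_{r''}$. For $v\in\overline{S_r}$,
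$$g'(v)=\frac1{2\pi i}\oint_{\partial S_{r''}}\frac{f'(x)}{f(x)-\zeta}\,\frac{\ud x}{x-v}.$$
The same $r''$ can be used for all the points near $\zeta$, and any fixed $r''$ can be used for large $\zeta$. By compactness of the Riemann sphere, we can thus arrange that $k$ and $\sup_{\overline{S_r}}|g'|$ are bounded independently of $\zeta$.

Now let $\zeta\in\Omega_{\ka,f_*\tau}$. The $w_j$ are not real, because $f$ is real on $S_{r'}\cap\R$. They satisfy $I_{\la,\tau}(w_j)\le1$: this is clear if $w_j\notin S$, and follows from \eqref{star} otherwise. As $I_{\la,\tau}$ strictly decreases with $|\im w|$, either $w_j$ or $\bar w_j$ is in the closure of $\Omega_{\la,\tau}$ in $\C^+$. Hence $|\int\arg(t-w_j)\ud\sigma(t)|\le\|\sigma\|_{\la,\tau}$. On $J$, the function $\arg(f(t)-\zeta)-\sum_j\arg(t-w_j)$ equals $\im g(t)$ up to a constant. Since $\sigma$ has total mass $0$, it only remains to bound $\int g\ud\sigma$, and
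$$\int g\ud\sigma=-\frac1{2\pi i}\oint_{\partial S_r}(g(v)-g(t_-))\,s_\sigma(v)\ud v$$
has modulus at most $L\sup_{\partial S_r}|s_\sigma|$.
\end{proof}

Put $\eps=\|\sigma\|_{\la,\tau}$. As $\sigma$ has total mass $0$, $s_\sigma$ has a primitive on $\C\setminus J$ which vanishes at infinity. The imaginary part of this primitive extends $N_\sigma$ and is odd under conjugation. Since $\C^+\setminus\overline S\subset\Omega_{\la,\tau}$, it is bounded by $\eps$ outside $\overline S$. So for $h>0$,
\begin{equation}\label{outside}
|s_\sigma|\le2\eps/(ht_-)\qquad\text{outside }S_{\sqrt\la+h}.
\end{equation}
If $f$ is holomorphic near $\overline S$, we can take $r>\sqrt\la$ in Lemma~\ref{factor}. Then \eqref{outside} and Theorem~\ref{two-sided} show that $\Phi_f$ is Lipschitz on $\D_\la(J)$.

In general, take $r'=\sqrt\la$ and $r=\sqrt\la-h$ with $h$ small, and let $v\in\partial S_r$. Move a supporting line of $S_r$ at $v$ outwards by $2ht_+$. The new line avoids $S_{\sqrt\la+h}$. Consider the half-disc of radius $\sqrt\la\,t_-/2$ which contains $v$, has its diameter on this line, and is centered at the projection of $v$. For small $h$, it stays at distance at least $\sqrt\la\,t_-/4$ from $J$. So $|s_\sigma|\le8/(\sqrt\la\,t_-)$ on the half-disc, while \eqref{outside} holds on its diameter. The harmonic measure $\gamma(h)$ of the diameter seen from $v$ does not depend on $v$, and tends to $1$ as $h\to0$. The two-constants theorem \cite[Section 4.3]{r95} gives $|s_\sigma(v)|\le L\eps^{\gamma(h)}$. With Lemma~\ref{factor} and Theorem~\ref{two-sided}, this proves (i).

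\subsection{Proof of Theorem~\ref{classification}: necessity}

Let $\tau$ be a finitely supported law on $J$. We consider $I=I_{\la,\tau}$ as a continuous function from $\C$ to $(0,+\infty]$. For $c>0$, the bounded open set $\{I>c\}$ meets each vertical line in a possibly empty interval, symmetric about $\R$. So each of its components is symmetric, is simply connected and meets $\R$ in an interval. Each component contains an atom of $\tau$, since $I$ is subharmonic away from the atoms.

The next lemma follows S.~Bernstein's classical way of deducing analyticity from fast approximation.

\begin{lem}\label{extension}
Assume {\rm(i)}. Let $\zeta\in\Omega_{\ka,f_*\tau}$ and let $W$ be a component of $\{I>1\}$. Then $\phi(t)=\arg(f(t)-\zeta)$ extends from $W\cap J$ to a holomorphic function on $W$.
\end{lem}

\begin{proof}
Fix an atom $t_0\in W$. For $0<p<1$, let $W_p$ be the component of $\{(1-p)I>1\}$ which contains $t_0$. These sets increase to $W$ as $p\to0$, so it is enough to extend $\phi$ to $W_p$ for small $p$. For a signed measure $\sigma$, let $|\sigma|$ be its total variation and let $[\sigma]=\sup_{\C^+\setminus W_p}|N_\sigma|$.

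For any laws $\nu_\pm$ on $J$, put $\tau_\pm=(1-p)\tau+p\nu_\pm$. Then $\Omega_{\la,\tau_+}$ avoids $W_p$. Also,
$$I_{\ka,f_*\tau_+}(\zeta)\le I_{\ka,f_*\tau}(\zeta)+p\,|\zeta|^2/(\im\zeta)^2<1$$
for $p$ small, independently of $\nu_\pm$. So (i) and Theorem~\ref{two-sided}, applied to $\tau_\pm$ and to their push-forwards, give $|\int\phi\ud(\nu_+-\nu_-)|\le L[\nu_+-\nu_-]^\gamma$. By homogeneity, every signed measure $\sigma$ on $J$ with total mass $0$ satisfies, for all $n\ge0$ and with $\theta=(1-\gamma)/\gamma$,
$$\Big|\int\phi\ud\sigma\Big|\le L\,[\sigma]^\gamma|\sigma|^{1-\gamma}\le L\,2^{n\theta}[\sigma]+L\,2^{-n}|\sigma| .$$
By the Hahn-Banach theorem, the linear form $\sigma\mapsto\int\phi\ud\sigma$ is the sum of a form $\ell_n$ dominated by the first seminorm on the right and of a form dominated by the second. Put $\phi_n(t)=\ell_n(\delta_t-\delta_{t_0})$. Then
\begin{equation}\label{approx}
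|\phi-\phi(t_0)-\phi_n|\le2L\,2^{-n}\qquad\text{on }J .
\end{equation}

By the bipolar theorem, $\phi_n/(L2^{n\theta})$ lies in the pointwise closure of the convex hull of the functions $\pm(\arg(t-v)-\arg(t_0-v))$, $v\in\C^+\setminus W_p$. Such a function has derivative $\pm\frac1{2i}\big(\frac1{t-v}-\frac1{t-\bar v}\big)$. So it extends from $W_p\cap J$ to a holomorphic function on $W_p$ which vanishes at $t_0$ and whose derivative is bounded by $1/\dist(\cdot,\partial W_p)$. By Montel's theorem, the functions with these properties form a compact convex set. Hence $\phi_n$ extends holomorphically to $W_p$, and is $O(2^{n\theta})$ on each compact subset.

Let $U$ be a relatively compact subdomain of $W_p$ containing $t_0$. It contains a nondegenerate segment of $J$, on which $\phi_{n+1}-\phi_n=O(2^{-n})$ by \eqref{approx}. The two-constants theorem, in a slightly larger domain slit along this segment, gives $\beta>0$, independent of $\gamma$, such that $\sup_U|\phi_{n+1}-\phi_n|=O(2^{-n\beta+n\theta})$. Choose $\gamma$ so that $\theta<\beta$. Then $\phi(t_0)+\phi_n$ converges uniformly on $U$ to a holomorphic extension of $\phi$. These extensions are compatible as $U$ exhausts $W_p$.
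\end{proof}

In the situation of the lemma, we have
\begin{equation}\label{omit}
f-\zeta=e^{2i\phi}(f-\bar\zeta)\qquad\text{on }W\cap J .
\end{equation}
Take first $\tau=\delta_t$, so that $W=D(t,\sqrt\la\,t)$. Solving \eqref{omit} for $f$ gives a meromorphic extension of $f$ to $W$ which omits the value $\zeta$. This extension does not depend on $\zeta$, and every large $\zeta\in\C^+$ is allowed, so it has no pole. When two of these discs meet, their intersection is convex and contains a nondegenerate segment of $J$. The extensions therefore glue to a holomorphic function on $S$.

Suppose at last that \eqref{star} fails for some $w$ and some $\tau$ with at most two atoms. Then $f$ is not constant, and by moving $w$ slightly we may assume that $f(w)\notin\R$. One of $f(w)$ and $\overline{f(w)}$ is then a point $\zeta$ of $\Omega_{\ka,f_*\tau}$. The component $W$ of $\{I>1\}$ containing $w$ lies in $S$, and \eqref{omit} extends to $W$. At the point $w$, exactly one of its two sides vanishes. This contradiction proves (ii). \qed

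\subsection{Proof of Corollary~\ref{examples}}

(a) For $\re w\ge0$ and $t,x>0$,
$$|e^{-xw}-e^{-xt}|\le|w-t|\int_0^1xe^{-xtu}\ud u=|w-t|\,\frac{1-e^{-xt}}t .$$
So Bernstein functions satisfy \eqref{contraction}, which implies \eqref{star}. They are holomorphic in the open right half-plane, which contains $\overline S$ when $\la<1$.

(b) Put $\psi(r)=(1+\operatorname{sgn}(\alpha)r)^\alpha-1$, with $\psi(r)=+\infty$ if $\alpha<0$ and $r\ge1$. Then \eqref{threshold} reads $\psi(\sqrt\la)\le\sqrt\ka$. If (i) holds, we get this inequality by taking $\tau=\delta_t$ in \eqref{star} and letting $w$ tend to $t(1+\operatorname{sgn}(\alpha)\sqrt\la)$.

Conversely, assume \eqref{threshold}. Then $\la<1$ or $\alpha=1$, so $f$ is holomorphic near $\overline S$. Integrating $f'$ along $[t,w]$ gives $|f(w)/f(t)-1|\le\psi(|w/t-1|)$ for $w\in S$ and $t\in J$. We claim that the continuous nondecreasing function $\chi(x)=\psi(x^{-1/2})^{-2}$ is convex on $(0,+\infty)$. Where it is not zero, with $r=x^{-1/2}$ and $v=\frac12|\log(1+\operatorname{sgn}(\alpha)r)|$, we have
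$$\chi'(x)=\frac{r^3\psi'(r)}{\psi(r)^3}=\frac r{\psi(r)}\cdot\frac{|\alpha|\sinh^2v}{\sinh^2(\alpha v)}.$$
Both factors are nonincreasing in $r$, because $\psi$ is convex and $|\alpha|\ge1$. This proves the claim. If $I_{\la,\tau}(w)>1$, Jensen's inequality now gives
$$\int\frac{f(t)^2\ud\tau(t)}{|f(w)-f(t)|^2}\ge\int\chi\Big(\frac{t^2}{|w-t|^2}\Big)\ud\tau(t)\ge\chi(1/\la)\ge\frac1\ka,$$
which is \eqref{star}.

(c) With $\tau=\delta_t$, \eqref{star} says that $f$ maps $D(t,\sqrt\la\,t)$ into the closure of $D(f(t),\sqrt\la\,f(t))$. By Cauchy's estimate, $t|f'(t)|\le f(t)$. If this holds for all $t>0$, the degree is at most $1$. The converse is contained in Theorem~\ref{monotone}. \qed

\section{Relations with random matrices and open questions}

Theorem~\ref{monotone} can be applied to an observed spectral law $\hat\mu$, even though such a law is discrete and in general has no deconvolution. Let $\tau$ be the spectral law of the true covariance, and let $e=d(\hat\mu,\tau\bxt\mu_\la)$. Choose any law $\hat\tau$ such that $d(\hat\mu,\hat\tau\bxt\mu_\la)\le2e$, for example by approximate minimization. It may be far from $\tau$. Nevertheless,
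$$d(f_*\hat\tau\bxt\mu_\ka,\;f_*\tau\bxt\mu_\ka)\le3Ce$$
for all $\ka\in[\la,1]$ and all the functions $f$ of Theorem~\ref{monotone} at once.

For the translation, there is an operation on matrices behind $\Phi_f$, namely the addition of an independent Gaussian matrix. Our proof of Theorem~\ref{monotone} is analytic, and we do not know a comparable operation for $f(t)=\sqrt t$. We also do not know whether the constant in this theorem can be taken equal to $1$. Finally, Theorem~\ref{classification} characterizes the H\"older property, but gives the Lipschitz property only when $f$ extends across $\partial S$. The exact boundary regularity that the Lipschitz property requires remains to be found.

\end{document}
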